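# SIGN REVERSAL OF EFFICIENT SCORE TESTS IN MEASUREMENT ERROR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the mean of a response $Y$ increases with a predictor $X$ of finite variance, and that $X$ is seen only through a surrogate $W$. The efficient score test for no association is based on the covariance of $Y$ with $m(W)=E(X|W)$. We ask whether this covariance must be positive. It need not be. In a correctly specified logistic model with additive error, the test can be inconsistent, or can report the wrong direction with probability tending to one.

For surrogates with positive conditional densities, a three-point inequality is necessary and sufficient to exclude a negative covariance under every predictor distribution. It holds for additive errors whose density has a convex reciprocal, including all Student $t$ errors, and it fails for a familiar contaminated normal. The only nondegenerate predictors protected against all symmetric additive errors are the two-point and the symmetric three-point ones. Finally, consider a binary response and a known additive error density with finite variance and nonvanishing characteristic function. We find the largest local power of a one-sided test that keeps its asymptotic level under every local decreasing trend, and attain it without knowledge of the predictor distribution.

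*Key Words and Phrases:* Deconvolution, Dose-response, Errors-in-variables, Quadrant dependence, Regression calibration, Score tests.

*AMS 2020 subject classifications.* Primary 62J12; secondary 62G10, 60E15.

*Abbreviated title:* Sign Reversal of Score Tests.

## 1. INTRODUCTION

Let $X$ be a nondegenerate predictor with distribution $F$ and finite variance $\sigma_X^2$. Let $Y$ be a response with finite positive variance and regression function $g(x)=E(Y|X=x)$. The data are $n$ independent copies of $(W,Y)$. Given $X=x$, the surrogate $W$ has density $p_x(w)$ and is independent of $Y$. The leading case is the additive model

$$W=X+Z,\qquad p_x(w)=f_Z(w-x), \tag{1.1}$$

with $Z$ independent of $(X,Y)$. In a generalized linear model, $g$ is a monotone function of $\alpha+\beta x$, and $\beta=0$ is tested with a statistic of the form

$$T(\psi)=n^{-1/2}\sum_{i=1}^n\psi(W_i)(Y_i-\bar Y)\big/(S_{\psi(W)}S_Y), \tag{1.2}$$

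where $S$ denotes a sample standard deviation. The choice $\psi(w)=w$ gives the usual statistic $T_U$. The choice $m(w)=E(X|W=w)$ gives the locally efficient statistic $T_E$ (Tosteson and Tsiatis, 1988). Stefanski and Carroll (1991) estimate $m$ by deconvolution and obtain a statistic $T$ with the same local power.

Under a fixed alternative with $m(W)$ nondegenerate, $n^{-1/2}T_E$ converges to the correlation of $m(W)$ and $Y$. The same is true with estimated scores $\hat m_i$ whenever $n^{-1}\sum\{\hat m_i-m(W_i)\}^2\to0$ in probability, which Stefanski and Carroll establish for $T$ under their conditions. The direction reported by these tests is therefore governed by the sign of

$$\Delta(g)=\mathrm{Cov}\{m(W),Y\}=\mathrm{Cov}\big[E(X|W),E\{g(X)|W\}\big]. \tag{1.3}$$

Under (1.1) with $EZ^2<\infty$, the corresponding quantity for $T_U$ is $\mathrm{Cov}\{X,g(X)\}$. Thus the usual test always finds the direction of a monotone trend. In this paper we ask whether the efficient test does. Write $\mathcal G$ for the nondecreasing functions with $Eg^2(X)<\infty$, and say that there is a *reversal* if $\Delta(g)<0$ for some $g\in\mathcal G$.

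The available positive results rest on monotonicity. If $f_Z$ is log-concave, both conditional expectations in (1.3) are nondecreasing in $W$, so there is no reversal; see Efron (1965) and Hwang and Stefanski (1994). Saumard and Wellner (2018) extend this monotonicity to dependent errors, and Weinberg, Umbach and Greenland (1994) study the direction of trends under misclassification. In a related setting, Kartik, Lee and Suen (2021) prove a directional property of expected posterior means under monotone likelihood ratio, and show that it can fail otherwise.

We show that monotonicity is not the dividing line, and give the exact one for positive densities. Under Student $t$ errors, both conditional expectations can rise and fall, yet they are never negatively correlated. Under the errors $.9N(0,1)+.1N(0,100)$, they can be. We also identify the predictor distributions that prevent reversal, and determine how much local power must be given up to guard against it.

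## 2. DIRECTION OF ASSOCIATION

A reversal can always be realized within logistic regression. Let $H(u)=1/(1+e^{-u})$. By Lemma A.1, if there is a reversal then for some $t$ the model

$$P(Y=1|X)=H\{\beta(X-t)\}$$

has two properties. For every sufficiently large $\beta>0$, $T_E\to-\infty$. For some $\beta>0$, $T_E$ is bounded in probability, so that even the two-sided test is inconsistent.

We first allow a general surrogate. Let $X$ range over a Borel set $\mathcal X\subset\mathbb R$, and let $p_x(w)$ be jointly measurable densities with respect to a $\sigma$-finite measure, written $dw$. Consider the condition

$$J(a,b,c)=\int\frac{p_a(w)p_c(w)}{p_b(w)}\,dw\le1\qquad\text{for all }a<b<c\text{ in }\mathcal X. \tag{2.1}$$

The integrand is zero where $p_ap_c=0$, and is infinite where $p_b=0<p_ap_c$. The integral is the kernel in Barankin's (1949) variance bound. For positive densities, (2.1) says that likelihood ratios for alternatives on opposite sides of $b$ are never positively correlated under $p_b$. All theorems are proved in the appendix.

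**THEOREM 1.** i) Assume (2.1). Then $\Delta(g)\ge0$ for every $F$ on $\mathcal X$ and every $g\in\mathcal G$, with equality only if $E\{g(X)|W\}$ is almost surely constant.

ii) Assume that the densities $p_x$ are everywhere positive and that $J(a,b,c)>1$ for some $a<b<c$. Then there is a reversal for some $F$ supported on $\{a,b,c\}$. Under (1.1) with $\mathcal X=\mathbb R$, there is also a reversal for some $F$ with an infinitely differentiable, compactly supported density.

Under (2.1), then, the efficient test detects every monotone trend that leaves any trace in $E(Y|W)$, and does so with the correct sign.

**COROLLARY.** Assume (1.1) and that $1/f_Z:\mathbb R\to(0,\infty]$ is convex. Then $\Delta(g)>0$ for every $F$ and every $g\in\mathcal G$ with $g(X)$ nondegenerate.

These are the densities of Borell's (1975) convex measures on the line. They include all log-concave densities. They also include every Student $t$ density, and in particular the Cauchy, because $(1+z^2/\nu)^{(\nu+1)/2}$ is convex for every $\nu>0$.

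When (2.1) fails, one might hope that a well-behaved predictor, such as a normal one, prevents reversal. It does not. Let $\varphi_L$ be the $N(0,L^2)$ density, and consider

$$f_Z(z)\propto\varphi_L(z)(1+\epsilon\cos\omega z),\qquad L>0,\ \omega>0,\ 0<\epsilon<1. \tag{2.2}$$

The characteristic function $\phi_Z(t)$ is proportional to $e^{-L^2t^2/2}\{1+\epsilon e^{-L^2\omega^2/2}\cosh(L^2\omega t)\}$. It is positive and integrable, and $\phi_Z'/\phi_Z=O(|t|)$. Hence these densities meet the conditions that Stefanski and Carroll place on the error.

**THEOREM 2.** Assume (1.1) and fix $F$. The following are equivalent: i) no symmetric error density gives a reversal; ii) no density (2.2) gives a reversal; iii) $F$ has two support points, or has three support points and is symmetric.

For unimodal errors, symmetry of the predictor is what matters.

**THEOREM 3.** Assume (1.1).

i) If $F$ is symmetric and $f_Z$ is symmetric and unimodal, there is no reversal.

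ii) Some mixture of two centered normal error densities gives a reversal in each of the following cases:

- a) $F$ is not symmetric about any point, and its support is unbounded above and below;
- b) $F$ has a density $f_X$ that is continuous on $\mathbb R$, with $xf_X(x)\to0$ as $|x|\to\infty$ and $\int(x-EX)f_X^2(x)dx\ne0$.

Part i) follows from the reflection argument for "updating toward the signal"; see Chambers and Healy (2012). The new assertion is the converse ii). Direct integration shows that case b) covers every lognormal predictor, and every gamma predictor with shape greater than one.

We next ask whether some other efficient test avoids the difficulty when the shape of the trend is unknown. Let $Y$ be binary. For $k\in L^2(F)$, let $P_{n,k}$ be the distribution of the data when

$$P(Y=1|X)=H\{\alpha+n^{-1/2}k(X)\}.$$

Fix a level $\gamma\in(0,1)$ and put $z_\gamma=\Phi^{-1}(1-\gamma)$, where $\Phi$ is the standard normal distribution function. Call a sequence of tests for an increasing trend *directional* if its upper limiting rejection probability is at most $\gamma$ under $P_{n,k}$, for every nonincreasing $k\in L^2(F)$. Define

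$$V=\inf_{g\in\mathcal G}\mathrm{Var}\big[E\{X+g(X)|W\}\big],\qquad \kappa=\sigma_X^2/\mathrm{Var}(W). \tag{2.3}$$

**THEOREM 4.** Assume (1.1), with $f_Z$ known, $EZ^2<\infty$, and $\phi_Z(t)\neq0$ for all real $t$.

i) Against $k(x)=\beta x$ with $\beta>0$, every directional test has upper limiting power at most

$$\Phi\big[\beta\{H'(\alpha)V\}^{1/2}-z_\gamma\big]. \tag{2.4}$$

ii) There is a statistic $T_D$, depending only on the data and $f_Z$, such that for every $\alpha$ and $F$ the test $T_D>z_\gamma$ is directional and attains (2.4).

iii) $\kappa\sigma_X^2\le V\le\mathrm{Var}\{m(W)\}$. Equality holds on the left if and only if $m(W)$ is almost surely linear in $W$. It holds on the right if and only if there is no reversal.

Replacing $V$ in (2.4) by the two bounds in iii) gives the limiting powers of $T_U$ and $T_E$. Thus $T_D$ improves on the usual test whenever the efficient test does, and it is fully efficient when there is no reversal. When there is a reversal, no test is both efficient and directional.

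The projection argument behind (2.4) is standard for convex sets of local alternatives; see Rieder (2014, Section 8). The statistic $T_D$ solves a finite version of (2.3) for an estimate of $F$ and inserts the resulting score in (1.2). The theorem is pointwise in $F$ and $k$, and its tuning sequence comes from a compactness argument. We do not offer a finite-sample prescription.

## 3. APPLICATIONS

*Normal scale mixtures.* Let $f_Z$ be any mixture of centered normal densities whose standard deviations lie in $[s,(1+\sqrt2)s]$ for some $s>0$. Let $\lambda$ be the precision of the component, and let $E_z$ denote expectation given $Z=z$. Differentiation gives

$$f_Z\,(1/f_Z)''=E_z\lambda+z^2\{2(E_z\lambda)^2-E_z\lambda^2\}.$$

Here $\lambda$ lies in an interval $[l,rl]$ with $r=3+2\sqrt2$, so

$$E_z\lambda^2\le(1+r)lE_z\lambda-rl^2\le\frac{(1+r)^2}{4r}(E_z\lambda)^2=2(E_z\lambda)^2 .$$

The Corollary therefore applies, whatever the mixing weights.

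In contrast, take $f_Z=u+v$ with $u=.9\varphi_1$ and $v=.1\varphi_{10}$. For $|w|>4$ we have $u/v\le90e^{-7.92}<.033$. Consequently

$$1.033\,J(-5,0,5)\ge2\int_4^\infty\frac{\{u(w-5)+v(w-5)\}v(w+5)}{v(w)}\,dw=1.8e^{-.37375}\Phi(.95)+.2e^{-.25}\Phi(-.4)>1.07 .$$

Thus $J>1$, and this error density gives a reversal for some smooth predictor distribution.

*Replicates.* If $W$ consists of conditionally independent measurements, $J$ is the product of their individual integrals. Hence (2.1) holds for any combination of measurements that satisfy it separately. This includes Cauchy replicates, whose likelihood can have many modes. Conversely, if one measurement violates (2.1), so does every number of independent replicates of it.

*Errors that depend on the predictor.* Let $W$ be $N(x,v_x)$ given $X=x$, with $v_x$ positive and monotone. Put $D=v_b^2+(v_b-v_a)(v_c-v_b)\ge v_b^2$. Completing the square gives

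$$J(a,b,c)=\frac{v_b}{D^{1/2}}\exp\left\{\frac{(c-b)^2v_a+(b-a)^2v_c-(c-a)^2v_b}{2D}\right\}.$$

If $v_x^{1/2}$ is concave, the exponent is nonpositive and (2.1) holds.

Now take the power model $v_x=\sigma^2x^{2\theta}$ on $x>0$. The exponent is positive for large $c$ when $\theta>1$, and for small $a$ when $\theta<0$. Multiplying $(a,b,c)$ by $s$ multiplies the exponent by $s^{2-2\theta}$ and leaves the first factor unchanged, so in these cases $J$ is unbounded. The power model therefore excludes reversal for all $F$ if and only if $0\le\theta\le1$.

*Regression calibration.* Suppose that $m(W)$ is nondegenerate and that $g$ has a bounded derivative. By Fubini's theorem, the population slope of $Y$ on $m(W)$ is

$$\int g'(t)\,\frac{\Delta(1_{(t,\infty)})}{\mathrm{Var}\{m(W)\}}\,dt .$$

This is a representation of the type studied by Yitzhaki (1996). The weights integrate to one, and they are all nonnegative exactly when there is no reversal. Theorems 1–3 thus also say when the calibrated slope is a genuine average of the true slopes. Chen, Gu and Kwon (2025) discuss a different failure of regression on shrinkage estimates, caused by dependence between precision and outcome.

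*A bound for arbitrary additive errors.* Assume (1.1) with $EZ^2<\infty$, and let $\rho=\mathrm{Corr}\{X,g(X)\}>0$. Then

$$\rho^2>\frac{1-\kappa}{1+3\kappa}\quad\text{implies}\quad\Delta(g)>0. \tag{3.1}$$

To see this, center all variables and rescale so that $X$ and $g(X)$ have unit variance. Put $R_1=X-\kappa W$ and $R_2=g(X)-\kappa\rho W$. Both are orthogonal to $W$, so $\Delta(g)=\kappa\rho+E\{E(R_1|W)R_2\}$. Also $E(R_1R_2)=\rho(1-\kappa)$, and $2E(R_1|W)-R_1$ has the same second moment as $R_1$. The Cauchy-Schwarz inequality now gives

$$2\Delta(g)\ge(1+\kappa)\rho-\{(1-\kappa)(1-\kappa\rho^2)\}^{1/2},$$

from which (3.1) follows. A reversal thus requires low reliability or a markedly nonlinear trend, such as a threshold effect.

## 4. CONCLUSION

Replacing $W$ by $E(X|W)$ maximizes local power, but can forfeit the usual test's guarantee of finding the direction of a monotone trend. For positive densities, the guarantee survives for all predictors exactly when (2.1) holds. Heavy tails do not by themselves cause a failure: Cauchy errors satisfy (2.1), whereas a mixture of two normals with very different scales can violate it.

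The examples behind Theorems 2 and 3 use large error variances and possibly extreme thresholds. We make no claim that reversals are common in practice. Where one is possible, Theorem 4 gives the exact local cost of guarding against it in the binary model.

## APPENDIX

An *upper set* is a set of the form $(t,\infty)$ or $[t,\infty)$, the empty set, or the whole line. For upper sets $U$ and $C$ define

$$\Gamma(U,C)=\mathrm{Cov}\{P(X\in U|W),P(X\in C|W)\}.$$

The identity $y=\int\{1(y>u)-1(u<0)\}du$ and Fubini's theorem give, for $g\in\mathcal G$,

$$\Delta(g)=\int\Delta(1_{\{g>u\}})\,du=\int\!\!\int\Gamma\big((s,\infty),\{g>u\}\big)\,ds\,du. \tag{A.1}$$

This is a form of Hoeffding's covariance identity; see Lehmann (1966).

Under (1.1) write $N_k^F(w)=\int k(x)f_Z(w-x)dF(x)$, omitting $F$ when it is clear. The subscripts $1$ and $x$ denote the constant and identity functions, and $0/0=0$. Then

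$$\Delta(g)=\int N_xN_g/N_1\,dw-EX\,Eg(X). \tag{A.2}$$

The proofs of the theorems use five lemmas.

**Lemma A.1.** If there is a reversal, then for some $t$ the function $\delta(\beta)=\Delta[H\{\beta(\cdot-t)\}]$ is negative for all large $\beta$ and vanishes at some $\beta_*>0$. In the logistic model with slope $\beta_*$, $T_E$ is bounded in probability.

*Proof of Lemma A.1.* By (A.1), $\Delta(1_C)<0$ for some upper set $C$. The indicator $1_C$ is a pointwise limit of indicators $1_{(t,\infty)}$ with $F\{t\}=0$, so $\Delta(1_{(t,\infty)})<0$ for some such $t$.

By dominated convergence, $\delta$ is continuous and tends to this negative number as $\beta\to\infty$. Likewise $\delta(\beta)/\beta\to\mathrm{Var}\{m(W)\}/4$ as $\beta\to0$. This variance is positive, since otherwise $\Delta\equiv0$. Hence $\delta$ has a positive zero. At that zero the numerator of $T_E$ is bounded in probability, by the central limit theorem. ••

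**Lemma A.2.** Under (2.1), $\Gamma(U,C)\ge0$ for every $F$ and all upper sets $U$ and $C$.

In Lehmann's (1966) terminology, $X$ and a draw from its posterior distribution are positively quadrant dependent.

*Proof of Lemma A.2.* By symmetry we may take $C\subset U$. Put $A=U^c$ and $B=U\setminus C$, so that $A,B,C$ lie in increasing order. Let their probabilities be $\pi_A,\pi_B,\pi_C$. If $\pi_A\pi_C=0$, then $\Gamma=0$. Otherwise let $f_A$ and $f_C$ be the densities of $W$ given $X\in A$ and given $X\in C$. The marginal density is

$$f=\pi_Af_A+\pi_Cf_C+\int_Bp_b\,dF(b),$$

and

$$\Gamma(U,C)=-\mathrm{Cov}\{P(X\in A|W),P(X\in C|W)\}=\pi_A\pi_C\Big(1-\int f_Af_C/f\,dw\Big).$$

Where $f_Af_C>0$, Jensen's inequality for $y\mapsto1/y$ gives

$$\frac{f_Af_C}{f}\le\pi_Af_C+\pi_Cf_A+\int_B\frac{f_Af_C}{p_b}\,dF(b).$$

For $b\in B$, Tonelli's theorem shows that $\int f_Af_C/p_b\,dw$ is an average of $J(a,b,c)$ over $a\in A$ and $c\in C$. It is therefore at most one. Hence $\int f_Af_C/f\,dw\le\pi_A+\pi_C+\pi_B=1$. ••

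**Lemma A.3.** i) If $s,s'\ge0$, $|v|\le Ks$ and $|u'|\le Ks'$, then

$$|uv/s-u'v'/s'|\le K|u-u'|+K|v-v'|+K^2|s-s'|.$$

ii) If $F_l\to F$ weakly and $k$ is bounded and continuous, then $N_k^{F_l}\to N_k^F$ in $L^1(dw)$.

*Proof of Lemma A.3.* With $q=v/s$ and $q'=u'/s'$, we have

$$uq-q'v'=q(u-u')+q'(v-v')+qq'(s'-s),$$

which proves i). For ii), choose $X_l\sim F_l$ converging almost surely to $X\sim F$. The $L^1$ distance is at most $E\|k(X_l)f_Z(\cdot-X_l)-k(X)f_Z(\cdot-X)\|_1$. This tends to zero by continuity of translation in $L^1$ and bounded convergence. ••

**Proof of Theorem 1.** Under (2.1), Lemma A.2 and (A.1) give $\Delta(g)\ge0$. Suppose that $\Delta(g)=0$, and put $C_u=\{g>u\}$. For almost every $u$, $\Gamma((s,\infty),C_u)=0$ for almost every $s$. Let $s$ approach the endpoint of $C_u$ through such values, from above if $C_u$ is open and from below if it is closed. This gives $\Gamma(C_u,C_u)=0$. Hence

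$$\mathrm{Var}[E\{g(X)|W\}]=\int\!\!\int\Gamma(C_u,C_{u'})\,du\,du'=0,$$

proving i).

For ii), give the points $a,b,c$ masses $(1-\delta)\eta$, $(1-\delta)(1-\eta)$ and $\delta$. Let $g$ be continuous and nondecreasing, equal to zero on $(-\infty,b]$ and to one on $[c,\infty)$. As $\delta\to0$, bounded convergence gives

$$\frac{\Delta(g)}{\delta}=E\{m(W)|X=c\}-EX\ \to\ -(b-a)\eta\left\{\int\frac{p_ap_c}{\eta p_a+(1-\eta)p_b}\,dw-1\right\}.$$

By Fatou's lemma, the integral exceeds one for small $\eta$. Fix such an $\eta$ and then take $\delta$ small, so that $\Delta(g)<0$.

Under (1.1), convolve this $F$ with smooth densities whose supports shrink to zero. The resulting supports are uniformly bounded, so (A.2) and Lemma A.3 show that $\Delta(g)$ converges to its negative value under $F$. ••

**Proof of the Corollary.** Write $b=\theta a+(1-\theta)c$. Where $p_ap_c>0$, convexity gives $1/p_b\le\theta/p_a+(1-\theta)/p_c$. Hence

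$$p_ap_c/p_b\le\theta p_c+(1-\theta)p_a,$$

and integration yields (2.1).

If $E\{g(X)|W\}$ were constant, then $g(X)$ would be uncorrelated with $\arctan W$. It would then be uncorrelated with $k(X)$, where $k(x)=E\arctan(x+Z)$. Since $k$ is strictly increasing and $g$ is nondecreasing, $g(X)$ would be degenerate. Theorem 1 now applies. ••

For bounded $\psi$, the inequalities $\mathrm{Cov}\{\psi(X),1(X>t)\}\ge0$ for all $t$ are equivalent to

$$E\{\psi(X)|X>t\}\ge E\psi(X)\ge E\{\psi(X)|X\le t\}\qquad\text{whenever }0<F(t)<1. \tag{A.3}$$

**Lemma A.4.** Let $\xi(\omega)=E\{(X-EX)e^{i\omega X}\}$. If no density (2.2) gives a reversal, then (A.3) holds for

$$\psi_\omega(x)=\mathrm{Re}\{\overline{\xi(\omega)}e^{i\omega x}\},\qquad\omega>0.$$

*Proof of Lemma A.4.* Let $g(x)=1(x>t)-P(X>t)$ and $\zeta=E\{g(X)e^{i\omega X}\}$. Then $\Delta(g)=\int N_{x-EX}N_g/N_1\,dw$.

Fix $\epsilon$ and $\omega$, and let $L\to\infty$. For each $x$, the $L^1(dw)$ distance between $f_Z(w-x)$ and $\varphi_L(w)\{1+\epsilon\cos\omega(w-x)\}$ tends to zero, and it is at most $3$. Thus $N_{x-EX}$, $N_g$ and $N_1$ differ by $o(1)$ in $L^1$ from, respectively,

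$$\epsilon\varphi_L(w)\mathrm{Re}(e^{-i\omega w}\xi),\qquad\epsilon\varphi_L(w)\mathrm{Re}(e^{-i\omega w}\zeta),\qquad\varphi_L(w)\{1+\epsilon E\cos\omega(w-X)\}.$$

We have $|N_g|\le N_1$, and the ratio of the first displayed function to the third is bounded uniformly in $L$. Lemma A.3 i) therefore permits substitution of these three functions in $\Delta(g)$.

The integral of a continuous periodic function against $\varphi_L$ tends to its mean over a period. Hence

$$\lim_{L\to\infty}\Delta(g)=\frac{\epsilon^2}{2\pi}\int_0^{2\pi}\frac{\mathrm{Re}(e^{-is}\xi)\,\mathrm{Re}(e^{-is}\zeta)}{1+\epsilon E\cos(s-\omega X)}\,ds=\frac{\epsilon^2}{2}\mathrm{Re}(\bar\xi\zeta)+O(\epsilon^3).$$

The limit is nonnegative for every $\epsilon$. Therefore $\mathrm{Cov}\{\psi_\omega(X),g(X)\}=\mathrm{Re}(\bar\xi\zeta)\ge0$. ••

**Proof of Theorem 2.** Clearly i) implies ii).

Assume iii). On two points, every $g\in\mathcal G$ is affine with a slope $s\ge0$, so $\Delta(g)=s\,\mathrm{Var}\{m(W)\}$. On three points with $F$ symmetric about zero, $g$ is the sum of $sx$, with $s\ge0$, and an even function. For symmetric errors, $m$ is odd and the even part contributes nothing to $\Delta$. This proves i).

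Now assume ii), so that Lemma A.4 applies. Conditions ii) and iii) are unaffected by nonsingular affine transformations of $X$.

*The support is bounded.* Otherwise we may suppose that $EX=0$ and that the support is unbounded above. As $\omega\to0$, $\xi(\omega)=i\omega\sigma_X^2+o(\omega)$. Thus $\psi_\omega(x)/(\omega\sigma_X^2)=\sin\omega x+o(1)$ uniformly in $x$. Since $E\sin\omega X\to0$, (A.3) gives

$$E(\sin\omega X|X>t)\ge-e(\omega)\qquad\text{for all }t>0\text{ and }\omega>0,$$

where $e$ is nondecreasing, $0\le e\le1$ and $e(0+)=0$.

Put $\omega=2u/t$ and integrate against $u^2e^{-u}du$. By dominated convergence,

$$\liminf_{t\to\infty}E\{S(2X/t)|X>t\}\ge0,\qquad S(y)=\int_0^\infty u^2e^{-u}\sin(uy)\,du=\frac{2y(3-y^2)}{(1+y^2)^3}.$$

There are arbitrarily large $t$ with $P(X>2t)\le P(X>t)/2$, since otherwise $tP(X>t)$ could not tend to zero. Because $S<0$ on $[2,\infty)$, for such $t$ the conditional expectation is at most $\frac12\max_{[2,4]}S<0$. This is a contradiction.

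*The support has at most three points.* Rescale so that its extreme points are $\pm1$, and put $\mu=EX\in(-1,1)$. Letting $t\uparrow1$ and $t\downarrow-1$ in (A.3) gives

$$\psi_\omega(1)\ge E\psi_\omega(X)\ge\psi_\omega(-1). \tag{A.4}$$

The outer terms differ by $2\sin\omega\,\mathrm{Im}\,\xi(\omega)$. Since the sine changes sign at $j\pi$, continuity shows that $\xi(j\pi)$ is real for $j=1,2,\ldots$.

At $\omega=j\pi$ the outer terms are equal, so

$$\xi(j\pi)\{(-1)^j-E\cos j\pi X\}=0 .$$

If the second factor vanishes, then $e^{ij\pi X}$ is almost surely constant, and again $\xi(j\pi)=0$. By conjugation, and because $\xi(0)=0$, we have $\xi(j\pi)=0$ for all integers $j$.

The signed measure $(x-\mu)dF(x)$ therefore annihilates every continuous function of period two, so it vanishes on $(-1,1)$. Hence $F$ is supported on $\{-1,\mu,1\}$.

*Three points must be symmetric.* Put $K=(1-\mu)F\{1\}=(1+\mu)F\{-1\}>0$. Then $\xi(\omega)=2iK\sin\omega$ and $\psi_\omega(x)=2K\sin\omega\sin\omega x$. The first inequality in (A.4) becomes

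$$\sin\omega\,(\sin\omega-E\sin\omega X)\ge0 .$$

The second factor must vanish at $\omega=\pi$, so $F\{\mu\}\sin\pi\mu=0$. Either $F\{\mu\}=0$, or $\mu=0$ and $F\{1\}=F\{-1\}$. This is iii). ••

**Lemma A.5.** Assume that $EX=0$ and that no mixture of two centered normal densities gives a reversal. For $\tau>0$ put $B_k(w)=E\{k(X)\varphi_\tau(w-X)\}$. Then for all $\tau,\epsilon>0$, (A.3) holds for

$$\psi_{\tau,\epsilon}=\varphi_\tau*\{B_x/(1+\epsilon B_1)\}.$$

*Proof of Lemma A.5.* Take $f_Z=(\varphi_L+\epsilon h\varphi_\tau)/(1+\epsilon h)$, where $h=\varphi_L(0)=(2\pi)^{-1/2}/L$. Let $g(x)=1(x>t)-P(X>t)$ and $A_k(w)=E\{k(X)\varphi_L(w-X)\}$. Then

$$(1+\epsilon h)\Delta(g)=\int(A_x+\epsilon hB_x)r_L\,dw,\qquad r_L=\frac{A_g+\epsilon hB_g}{A_1+\epsilon hB_1},\qquad|r_L|\le1.$$

Let $L\to\infty$. For fixed $w$, $A_g/h\to0$ and $A_1/h\to1$. Since $B_x$ is integrable,

$$\int B_xr_L\,dw\to\epsilon\int\frac{B_xB_g}{1+\epsilon B_1}\,dw=\epsilon\,\mathrm{Cov}\{\psi_{\tau,\epsilon}(X),g(X)\}.$$

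For the other term, $L\int A_xr_L\,dw=\int L^2A_x(Lz)r_L(Lz)\,dz$. Because $EX=0$,

$$L^2A_x(Lz)=-E\Big\{X^2\int_0^1\varphi_1'(z-sX/L)\,ds\Big\}\to-\sigma_X^2\varphi_1'(z)\qquad\text{in }L^1(dz).$$

For $z\ne0$ we have $LA_1(Lz)\to\varphi_1(z)$, while $LA_g(Lz)$ and $B_g(Lz)$ tend to zero. Hence $r_L(Lz)\to0$, and $\int A_xr_L\,dw=o(h)$.

It follows that $\Delta(g)/h\to\epsilon^2\mathrm{Cov}\{\psi_{\tau,\epsilon}(X),g(X)\}$. By assumption this limit is nonnegative. ••

**Proof of Theorem 3.** Take $EX=0$. In i), $m$ is odd, so the even part of $g$ contributes nothing to $\Delta(g)$. We may thus assume that $g$ is odd and nondecreasing. For $k(x)=x$ or $k=g$, the function

$$N_k(w)=\int_{x>0}k(x)\{f_Z(w-x)-f_Z(w+x)\}\,dF(x)$$

is odd and is nonnegative for $w>0$. Hence (A.2) is nonnegative.

For ii), suppose that no such mixture gives a reversal, so that Lemma A.5 applies.

In case b), let $\epsilon\to0$ and then $\tau\to0$. Both limits are uniform in $x$, so (A.3) holds for $\psi(x)=xf_X(x)$. This function tends to zero at both ends of the support, whether they are finite or infinite. Letting $t$ approach each end gives $E\psi(X)=\int xf_X^2\,dx=0$, contrary to assumption.

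In case a), $\psi_{\tau,\epsilon}$ vanishes at $\pm\infty$, so the same argument gives $E\psi_{\tau,\epsilon}(X)=0$. Now $B_x=wB_1+\tau^2B_1'$, and $B_1$ vanishes at $\pm\infty$. Therefore

$$0=\int\frac{B_1B_x}{1+\epsilon B_1}\,dw=\int\frac{wB_1^2}{1+\epsilon B_1}\,dw .$$

Expanding for small $\epsilon$ gives $\int wB_1^j\,dw=0$ for all $j\ge2$. The image of the finite signed measure $wB_1^2(w)dw$ under the bounded map $B_1$ thus has all moments zero, and so is zero. In particular,

$$\int_{\{B_1>y\}}w\,dw=0\qquad\text{for every }y>0. \tag{A.5}$$

As $\tau\to\infty$, the function $q(z)=\tau B_1(\tau z)=E\varphi_1(z-X/\tau)$ and its second derivative converge uniformly to $\varphi_1$ and $\varphi_1''$. Fix $\tau$ so large that $q$ is strictly concave on $[-1/2,1/2]$ and $q(0)>\sup_{|z|\ge1/2}q(z)$.

For $y$ near the maximum of $q$, the sets $\{q>y\}$ are then intervals, and by (A.5) each is centered at zero. Hence $q$ is even near zero. Being real analytic, it is even everywhere. Taking Fourier transforms shows that $F$ is symmetric, contrary to assumption. ••

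**Proof of Theorem 4.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the distribution of $W$, and put

$$u_k^F=N_k^F/N_1^F-\int k\,dF .$$

Let $\mathcal C$ be the closure of the convex set $\{u_{x+g}^F:g\in\mathcal G\}$, and let $\psi_*$ be its element of minimum norm. Then $\|\psi_*\|^2=V$, and the projection inequality gives

$$\langle\psi_*,u\rangle\ge V,\qquad\|u-\psi_*\|^2\le\|u\|^2-V\qquad(u\in\mathcal C). \tag{A.6}$$

Since $\psi_*+su_g^F\in\mathcal C$ for all $s\ge0$ and $g\in\mathcal G$, it follows that

$$\mathrm{Cov}\{\psi_*(W),g(X)\}\ge0\quad(g\in\mathcal G),\qquad\mathrm{Cov}\{\psi_*(W),X\}\ge V. \tag{A.7}$$

*Part iii).* The identity

$$\|u^F_{x+sg}\|^2=\mathrm{Var}\{m(W)\}+2s\Delta(g)+s^2\|u_g^F\|^2$$

gives the upper bound and its equality condition. Next,

$$\langle u^F_{x+g},W\rangle=\sigma_X^2+\mathrm{Cov}\{X,g(X)\}\ge\sigma_X^2,$$

so the Cauchy-Schwarz inequality gives $V\ge\kappa\sigma_X^2$. If $m$ is linear, the two bounds coincide.

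Conversely, suppose that $V=\kappa\sigma_X^2$. Then $\psi_*=\kappa(W-EW)$, and any sequence with $u^F_{x+g_l}\to\psi_*$ has $\mathrm{Cov}\{X,g_l(X)\}\to0$. Put $K=\min_tE|X-t|>0$. If $U$ is an upper set with endpoint $t$ and probability $q\in(0,1)$, then

$$\mathrm{Cov}\{X,1_U(X)\}=q(1-q)\{E(X|X\in U)-E(X|X\notin U)\}\ge q(1-q)E|X-t|\ge\tfrac K2E|1_U(X)-q|.$$

Integrating over level sets gives $\mathrm{Cov}\{X,g_l(X)\}\ge\frac K2E|g_l(X)-Eg_l(X)|$. Thus $u^F_{g_l}\to0$ in $L^1$, and $m-EX=\psi_*$ is linear.

*Part i).* Put $v=H'(\alpha)$ and $\tilde k(W)=E\{k(X)|W\}$. The function $q_s(W)=E[H\{\alpha+sk(X)\}|W]$ has $L^2$ derivative $v\tilde k$ at $s=0$, because $H$ is smooth and Lipschitz. Since $q_0$ is a constant in $(0,1)$, the corresponding model is differentiable in quadratic mean, with score $(Y-q_0)\tilde k(W)$.

Quadratic mean differentiability implies the local expansion (van der Vaart, 1998, Theorem 7.2)

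$$\log\frac{dP_{n,k}}{dP_{n,0}}=n^{-1/2}\sum_{i=1}^n(Y_i-q_0)\tilde k(W_i)-\frac v2\|\tilde k\|^2+o_{P_{n,0}}(1). \tag{A.8}$$

In particular, the sequences $P_{n,k}$ are mutually contiguous.

For $g\in\mathcal G$, compare $k_1(x)=\beta x$ with the nonincreasing function $k_0(x)=\beta[E\{X+g(X)\}-g(x)]$. By (A.8) and Le Cam's third lemma, their log likelihood ratio is asymptotically $N(-d^2/2,d^2)$ under $P_{n,k_0}$ and $N(d^2/2,d^2)$ under $P_{n,k_1}$, where $d=\beta v^{1/2}\|u^F_{x+g}\|$. The Neyman-Pearson lemma bounds the upper limiting power by $\Phi(d-z_\gamma)$. Taking the infimum over $g$ proves i).

*Part ii).* Le Cam's third lemma also shows that, for any nonconstant $\psi\in L^2$, the statistic $T(\psi)$ is asymptotically normal under $P_{n,k}$ with variance one and mean

$$v^{1/2}\,\mathrm{Cov}\{\psi(W),k(X)\}\big/[\mathrm{Var}\{\psi(W)\}]^{1/2}.$$

By (A.7) and i), the test $T(\psi_*)>z_\gamma$ is directional and attains (2.4). It remains to estimate $\psi_*$.

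Let $g_1,g_2,\ldots$ enumerate the bounded, continuous, nondecreasing, piecewise linear functions with finitely many rational knots and rational values at the knots. Truncation and approximation of upper-set indicators show that they are dense in $\mathcal G$ in $L^2(F)$, for every $F$. Define

$$h_{M,j}(x)=\max\{-M,\min(x,M)\}+g_j(x),\qquad Q(G,h)=\int(u_h^G)^2N_1^G\,dw .$$

We claim that for each integer $M\ge1$ there is a $\delta_M>0$, depending only on $M$ and $f_Z$, with the following property. If $\int x^2dF\le M$ and the Kolmogorov distance between $G*f_Z$ and $F*f_Z$ is at most $\delta_M$, then

$$\int(u_h^G-u_h^F)^2N_1^F\,dw\le M^{-2},\qquad|Q(G,h)-Q(F,h)|\le M^{-1}\qquad(h=h_{M,1},\ldots,h_{M,M}). \tag{A.9}$$

If the claim fails, take pairs $(G_l,F_l)$ violating (A.9) whose distances tend to zero. By tightness, $F_l\to F_0$ weakly along a subsequence. Then $G_l*f_Z\to F_0*f_Z$, and since $\phi_Z$ has no zeros, $G_l\to F_0$ weakly. Lemma A.3 shows that the second difference in (A.9) tends to zero. So does the first, by boundedness of $h$, Lemma A.3 ii), and the inequality

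$$\big|N_h^G/N_1^G-N_h^F/N_1^F\big|\,N_1^F\le|N_h^G-N_h^F|+\sup|h|\;|N_1^G-N_1^F|.$$

This contradiction proves the claim.

Let $r=\lfloor n^{1/2}\rfloor$, and let $M=M_n\to\infty$ so slowly that $r^{1/2}\delta_M\to\infty$. Fix an enumerated, weakly dense, countable family of distributions $G$. Consider the Kolmogorov distance between $G*f_Z$ and the empirical distribution of $W_1,\ldots,W_r$. Let $\hat F$ be the first member of the family that comes within $1/r$ of the infimum of this distance.

By Lemma A.3 ii), that infimum is no larger than the distance at $G=F$. Thus $\hat F*f_Z$ and $F*f_Z$ are at distance $O_P(r^{-1/2})$, and (A.9) holds for $G=\hat F$ with probability tending to one.

Let $\hat\jmath$ be the first minimizer of $Q(\hat F,h_{M,j})$ over $j\le M$, and put

$$\hat\psi=u^{\hat F}_{h_{M,\hat\jmath}},\qquad\hat u=u^F_{x+g_{\hat\jmath}}\in\mathcal C,\qquad e_M^2=E\{(|X|-M)_+^2\}\to0 .$$

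When (A.9) holds, we have for every $j\le M$

$$\|\hat\psi-\hat u\|\le M^{-1}+e_M,\qquad\|\hat u\|\le e_M+\{Q(F,h_{M,j})+2/M\}^{1/2}.$$

For fixed $j$, the last bound tends to $\|u^F_{x+g_j}\|$. Hence $\|\hat u\|^2\to V$ in probability, and (A.6) gives $\|\hat\psi-\psi_*\|\to0$ in probability.

Define $T_D$ to be $T(\hat\psi)$ computed from the remaining $n-r$ observations, and compare it with $T(\psi_*)$ on the same observations. Under $P_{n,0}$, the responses are independent of all the surrogates. Given the surrogates, the difference of the numerators has mean zero and variance at most

$$v(n-r)^{-1}\sum_{i>r}\{\hat\psi(W_i)-\psi_*(W_i)\}^2=o_P(1).$$

The same average controls the difference of the sample standard deviations. Since $V>0$, the two statistics differ by $o_P(1)$ under $P_{n,0}$. By contiguity this also holds under every $P_{n,k}$, which proves ii). ••
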